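# Volterra Backstepping and the Minimal Control Time for Space-Fractional and One-Sided Nonlocal Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the equation $P_t=\partial_x(\kappa P_x+k*P_x)+q(x)P$ on $(0,L)$, with zero flux at $x=0$ and a Dirichlet control at $x=L$. Here $\kappa\ge0$, $q$ is bounded, and $k$ is convex, nonincreasing, bounded below and integrable near $0$. The speed $d$, equal to $k(0+)$ if $\kappa=0$ and to $\infty$ otherwise, is assumed positive. This class contains the Caputo model of gas pressure in fractured media, the heat equation and the transport equation. First, we construct an invertible Volterra transformation that assigns any damping $\gamma$, and prove that it is unique. The overshoot of the resulting feedback is optimal among all controls, up to a constant factor in the exponent. Then, we prove that the system is null controllable in every time $T>L/d$ and in no time $T<L/d$. In particular, it is null controllable in arbitrarily small time whenever $k$ is unbounded, however weak the singularity. Finally, for the Caputo flux, we design an observer that measures only $P(0,t)$ and obtain output feedback stabilization at any rate.

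**Key words.** Backstepping, space-fractional diffusion, rapid stabilization, null controllability, observer design.

## 1. INTRODUCTION

Backstepping stabilizes a boundary controlled partial differential equation (PDE) through an invertible Volterra change of state, which maps the plant to a target system with prescribed damping. It is well understood for reaction-diffusion equations [21, 22] and for first-order hyperbolic equations [12]. In both cases the kernel is found by integrating a hyperbolic PDE along its characteristics.

Fractional PDEs describe transport in media where Darcy's law fails. For equations that are fractional in time, the kernel equation is the classical one and backstepping carries over [8, 24]. Gas flow in fractured media [1] leads instead to the space-fractional equation $P_t=\partial_x{}^C\!D_x^\alpha P$ with $0<\alpha<1$. Its well-posedness was studied in [20], and the present state of the theory is surveyed in [19].

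Ghaffour and Laleg-Kirati [9] proposed to adapt backstepping to this equation. They obtained a nonlocal kernel equation, noted that it is hard to solve, and worked with the convolution kernels $(x-y)^{2m+1}$. Their plant has no reaction term and their target system has no added damping. To our knowledge, it has remained open whether backstepping can assign the decay rate of a space-fractional equation.

The recent theory of Fredholm backstepping does not answer this question. It requires a Riesz basis of eigenvectors and an order larger than one [10], and its quantitative form requires a self-adjoint or skew-adjoint operator [6]. In spectral theory, Malamud [16] and Ignat'ev [11] constructed triangular transformation operators for equations of a fixed fractional order. These are the closest precedents for our transformation. We know of no version for general flux kernels and merely bounded coefficients. Work on null controllability has concentrated on the symmetric fractional Laplacian [2], for which one scalar control does not suffice at order one or below [17].

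In this paper, we treat all one-sided flux laws that satisfy Assumption (H) below, with any bounded reaction coefficient. The contributions are the following.

1. The backstepping transformation exists, is unique, and is given by an explicit series (Theorem 5.1).
2. It stabilizes the plant at any rate $\gamma$ with overshoot $\exp(O(\Phi(\gamma)))$, where $\Phi$ is the inverse of the symbol. No control achieves a smaller order in the exponent (Theorems 6.1 and 6.2). For the Caputo flux, $\Phi(\gamma)=\gamma^{1/(1+\alpha)}$.
3. The infimum of the null control times is exactly $L/d$ (Theorem 7.1). It is zero for $k=\log^+(1/x)$, although that operator dissipates only like the half-Laplacian.
4. For the Caputo flux, a sensor at the uncontrolled end suffices for stabilization at any rate (Theorems 8.2 and 8.3).

The main difficulty is that the kernel equation has lost one of its two families of characteristics. We replace that family by a positive measure, obtained from the factorization $\psi(\sigma)-\psi(\rho)=(\sigma-\rho)\Psi(\sigma,\rho)$ of the symbol.

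Several tools come from elsewhere. The exponent $\Psi$ appears in the work of Duquesne and Le Gall on random trees [4]. The functions $W_\lambda$, $Z_\lambda$ and the Green function below are standard for spectrally negative Lévy processes [13, 18]. Solving a commutator equation and iterating is Friedrichs' method, as used by Freeman [5]. A related product formula for Mittag-Leffler functions is given in [25]. The multiplier of Appendix A uses the standard atomization of a Riesz measure; see [15].

Section 2 collects the preliminaries, and Section 3 formulates the problem. Section 4 proves well-posedness. The transformation is constructed in Section 5 and used for stabilization in Section 6. Section 7 determines the minimal control time, and Section 8 designs the observer.

## 2. Nonlocal Calculus Preliminaries

We write $*$ for convolution on $[0,\infty)$, a hat for the Laplace transform, and $\mathcal J^\alpha$ for the Riemann–Liouville integral. The Hardy space of $\{\operatorname{Re}\lambda>\omega\}$ is denoted by $H^2_\omega$. Besides the Paley–Wiener and Bernstein theorems, we use three classical facts [7, 14, 23].

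- **(P1)** If $f\ne0$ vanishes on a left half-line and $\hat f$ converges absolutely somewhere, then $\limsup_{\lambda\to+\infty}\lambda^{-1}\log|\hat f(\lambda)|=-\min\operatorname{supp}f$.
- **(P2)** (Landau) The Laplace transform of a nonnegative function is singular at its abscissa of convergence, when this is finite.
- **(P3)** (Carleson) If a positive measure $m$ on a half-plane gives mass at most $Cr$ to every disc of radius $r$, then $\int|H|^2dm\le C'\|H\|_{H^2}^2$, with $C'$ depending only on $C$.

### 2.1. The flux and its symbol

**Assumption (H).** We have $\kappa\ge0$, and $k:(0,\infty)\to\mathbb R$ is convex, nonincreasing, bounded below and integrable near $0$. The speed $d$ is positive, where $d=k(0+)$ if $\kappa=0$ and $d=\infty$ if $\kappa>0$. We set $1/\infty=0$.

This assumption is in force throughout. Let $k_\infty=k(\infty)$, and let $\Pi=k''$, a positive measure. The symbol is
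$$\psi(\rho)=\rho^2(\kappa+\hat k(\rho))=\kappa\rho^2+k_\infty\rho+\int_0^\infty(e^{-\rho z}-1+\rho z)\,\Pi(dz),\tag{2.1}$$
and we put
$$\ell(\rho)=\frac{\psi(\rho)}\rho=\kappa\rho+k_\infty+\int_0^\infty(1-e^{-\rho z})|k'(z)|\,dz.\tag{2.2}$$
On $(0,\infty)$, $\psi$ is convex, $\ell$ is concave, $\ell\le\psi'$, and both $\ell$ and $\psi'$ are nondecreasing with limit $d$. Let $\rho_0=\inf\{\rho>0:\ell(\rho)>0\}$, and let $\Phi:[0,\infty)\to[\rho_0,\infty)$ be the inverse of $\psi$. By (2.2) and concavity,
$$\operatorname{Re}\ell(\rho)\ge\ell(c)>0,\qquad|\ell'(\rho)|\le\frac{\ell(c)}{c-\rho_0}\qquad(\operatorname{Re}\rho\ge c>\rho_0).\tag{2.3}$$

**Lemma 2.1.** There is a positive measure $U$ on $[0,\infty)^2$ such that, for $\operatorname{Re}\sigma>\rho_0$ and $\operatorname{Re}\rho\ge0$,
$$\hat U(\sigma,\rho)=\int e^{-\sigma s-\rho r}\,U(ds,dr)=\frac{\sigma-\rho}{\psi(\sigma)-\psi(\rho)}.$$
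Its mass at the origin is $1/d$. If $\operatorname{Re}\sigma,\operatorname{Re}\rho\ge c>\rho_0$, then
$$\Big|\hat U(\sigma,\rho)-\frac1d\Big|\le\frac1{\psi'(c)}-\frac1d,\qquad|\psi(\sigma)-\psi(\rho)|\ge\psi'(c)|\sigma-\rho|.\tag{2.4}$$

*Proof.* By (2.1),
$$\Psi(\sigma,\rho):=\frac{\psi(\sigma)-\psi(\rho)}{\sigma-\rho}=k_\infty+\kappa(\sigma+\rho)+\int\Pi(dz)\int_0^z\big(1-e^{-\sigma s-\rho(z-s)}\big)\,ds.$$
Since $\int\min(z,z^2)\,\Pi(dz)<\infty$, the Lévy–Khintchine theorem gives probability measures $\mu_t$ on $[0,\infty)^2$ with transforms $e^{-t(\Psi-k_\infty)}$. Put $U=\int_0^\infty e^{-k_\infty t}\mu_t\,dt$. As $\operatorname{Re}\Psi\ge\ell(\operatorname{Re}\sigma)>0$, we get $\hat U=1/\Psi$. The remaining claims follow from the positivity of $U$ and from $\hat U(c,c)=1/\psi'(c)\to1/d$. ∎

### 2.2. Fundamental functions

Define
$$W(x)=U([0,x]\times[0,\infty)),\qquad W_\lambda=\sum_{n\ge0}\lambda^nW^{*(n+1)},\qquad Z_\lambda(x)=1+\lambda\int_0^xW_\lambda.$$
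We set $W_\lambda=0$ on $(-\infty,0)$. The functions $W_\lambda(x)$ and $Z_\lambda(x)$ are entire of exponential type in $\lambda$, locally uniformly in $x$. Their transforms in $x$ are
$$\hat W=\frac1\psi,\qquad\hat W_\lambda=\frac1{\psi-\lambda},\qquad\hat Z_\lambda=\frac{\ell}{\psi-\lambda}.$$

**Lemma 2.2.**

(i) If $\operatorname{Re}\rho\ge0$ and $\lambda=\psi(\rho)$, then
$$W_\lambda(x)=\int_{s\le x}e^{\rho(x-s-r)}\,U(ds,dr),\qquad|Z_\lambda(x)|\le1+2W(x)|\ell(\rho)|e^{x\operatorname{Re}\rho}.$$

(ii) If $\lambda>0$ and $\rho=\Phi(\lambda)$, then, as $x$ increases to $\infty$, $e^{-\rho x}W_\lambda(x)$ increases to $1/\psi'(\rho)$ and $e^{-\rho x}Z_\lambda(x)$ decreases to $\ell(\rho)/\psi'(\rho)$.

(iii) $\|W_{-t}\|_{L^2(0,L)}\le C(1+t)^{1/2}$ for $t\ge0$.

(iv) The functions $Z_\lambda$, $\lambda\ge0$, span a dense subspace of $C[0,L]$.

*Proof.* (i) Both sides of the first identity are right-continuous and have the transform $\hat U(\sigma,\rho)/(\sigma-\rho)$. Integration gives
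$$Z_\lambda(x)=1+\ell(\rho)\int_{s\le x}(e^{\rho(x-s)}-1)e^{-\rho r}\,dU,$$
and the bound follows.

(ii) The claim for $W_\lambda$ and the limit for $Z_\lambda$ follow from (i). The transform of $Z_\lambda-\ell(\rho)W_\lambda$ is $\frac{\ell(\sigma)-\ell(\rho)}{\sigma-\rho}\hat U(\sigma,\rho)$. By (2.2), each factor is the transform in $\sigma$ of a positive measure. Hence $Z_\lambda'=\rho\ell(\rho)W_\lambda\le\rho Z_\lambda$.

(iii) Fix $c>\rho_0$ and write $\hat W_{-t}=\ell^{-1}/(\sigma+t\ell^{-1})$. For $\operatorname{Re}\sigma\ge c$, (2.3) bounds the modulus of the denominator below by $\max(c,|\sigma|-t/\ell(c))$. Thus $\|\hat W_{-t}\|^2_{H^2_c}\le C(1+t)$.

(iv) Let a measure $m$ on $[0,L]$ annihilate every $Z_\lambda$. Then $m$ has total mass zero, and $\int_0^LW_\lambda(x)\,m((x,L])\,dx=0$ for $\lambda>0$. For $\rho\ge c>\rho_0$ and $x\le L$, (i) gives
$$0\le\frac{e^{\rho x}}{\psi'(\rho)}-W_{\psi(\rho)}(x)=\int_{s>x}e^{\rho(x-s-r)}\,dU\le e^{cL}\hat U(c,0).$$
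Therefore $\int_0^Le^{\rho x}m((x,L])\,dx=O(\psi'(\rho))=O(\rho)$. By (P1), $m((x,L])=0$ for almost every $x$, and so $m=0$. ∎

The next lemma replaces d'Alembert's formula. For a locally bounded Borel function $f$ on $[0,\infty)$ and $a,b\ge0$, put
$$\mathcal Rf(a,b)=\int_{s\le a}f\big(a-s+(b-r)_+\big)\,U(ds,dr).$$
This is the integral of $f$ against a positive measure of mass $W(a)$ on $[0,a+b]$.

**Lemma 2.3.** If $f=f(0)+W*g$ with $g$ locally bounded and Borel, then
$$\mathcal Rf(a,b)=W(a)f(b)+\int_0^aW(a-a')\,\mathcal Rg(a',b)\,da'.\tag{2.5}$$
In particular,
$$\mathcal RZ_\lambda(a,b)=W_\lambda(a)Z_\lambda(b).\tag{2.6}$$

*Proof.* The case of a constant $f$ is clear, so let $f=W*g$. Take $g$ continuous with compact support at first. The Laplace transform of $\mathcal Rf$, with $\sigma$ dual to $a$ and $\rho$ dual to $b$, is
$$\hat U(\sigma,\rho)\frac{\hat f(\rho)-\hat f(\sigma)}{\sigma-\rho}+\frac{\hat U(\sigma,0)-\hat U(\sigma,\rho)}\rho\hat f(\sigma)=\frac{\hat f(\rho)-\ell(\rho)\hat f(\sigma)/\ell(\sigma)}{\psi(\sigma)-\psi(\rho)}.$$
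The same formula holds for $g$, and $\hat g=\psi\hat f$. Hence $\psi(\sigma)\widehat{\mathcal Rf}-\widehat{\mathcal Rg}=\hat f(\rho)$, which is (2.5) almost everywhere. Both sides are jointly right-continuous, so they agree everywhere.

For fixed $(a,b)$, both sides are integrals of $g$ against finite measures. The identity therefore extends to Borel $g$. Taking $f=Z_\lambda$ and $g=\lambda Z_\lambda$ gives a Volterra equation in $a$, whose solution is (2.6). ∎

## 3. Problem Statement

Let $q$ be a bounded real Borel function. We consider
$$\begin{cases}P_t=\partial_x\mathcal FP+q(x)P,&0<x<L,\ t>0,\\ \mathcal FP(0,t)=0,\quad P(L,t)=u(t),\\ P(x,0)=P_0(x),\end{cases}\qquad\mathcal Ff=\kappa f'+k*f',\tag{3.1}$$
with control $u$ and measurement $y(t)=P(0,t)$. Some examples are listed below.

| Flux law | $\kappa$ | $k(x)$ | $\psi(\rho)$ | $d$ |
|---|---|---|---|---|
| Darcy | $1$ | $0$ | $\rho^2$ | $\infty$ |
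| Caputo, $0<\alpha<1$ | $0$ | $x^{-\alpha}/\Gamma(1-\alpha)$ | $\rho^{1+\alpha}$ | $\infty$ |
| Logarithmic | $0$ | $\log^+(1/x)$ | $\sim\rho\log\rho$ | $\infty$ |
| Transport | $0$ | $1$ | $\rho$ | $1$ |

Tempered kernels and finite positive combinations of these laws also satisfy (H). When $d=\infty$, adding a constant to $k$ adds advection of either sign. For the Caputo law, zero flux is the natural form of the condition $P_x(0,t)=0$ used in [9]; see [19].

For continuous $f$, we read $\mathcal Ff$ as the derivative of $\kappa(f-f(0))+k*(f-f(0))$. Let $\mathcal D$ be the set of $f\in C[0,L]$ such that $\mathcal Ff\in H^1(0,L)$ and $\mathcal Ff(0)=0$. Put $Af=(\mathcal Ff)'$. Since $\kappa W+k*W=x$, for $g\in L^2$ we have
$$f\in\mathcal D,\ (A-\lambda)f=g\iff f=f(0)Z_\lambda+W_\lambda*g.\tag{3.2}$$

**Definition 3.1.** Let $P_0\in L^2(0,L)$, and let $e^{-\omega t}u\in L^2(0,\infty)$ for some $\omega$. A solution of (3.1) is a function $P$ with $e^{-\omega' t}P\in L^2((0,L)\times(0,\infty))$ for some $\omega'$, whose transform in time satisfies, for all large real $\lambda$,
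$$\hat P(\cdot,\lambda)\in\mathcal D,\qquad\lambda\hat P-P_0=(A+q)\hat P,\qquad\hat P(L,\lambda)=\hat u(\lambda).$$
The system is *null controllable in time $T$* if every $P_0\in L^2$ admits a control $u\in L^2(0,\infty)$ such that $u$ and $P$ vanish for $t>T$.

The objectives are to assign the decay rate of (3.1), to find the least time in which it can be brought to rest, and to stabilize it from the measurement $y$.

## 4. Fundamental Solution and Well-Posedness

Let $A_0$ be the restriction of $A$ to $\{f\in\mathcal D:f(L)=0\}$. By (3.2), for $\lambda>0$ the resolvent $R_\lambda=(\lambda-A_0)^{-1}$ has the kernel
$$G_\lambda(x,z)=\frac{Z_\lambda(x)W_\lambda(L-z)}{Z_\lambda(L)}-W_\lambda(x-z).$$
Put $B_\lambda=Z_\lambda/Z_\lambda(L)$.

**Theorem 4.1.**

(i) $A_0$ generates a strongly continuous positive semigroup on $L^2(0,L)$. It is contractive in $L^\infty$ and in $L^2(e^{-\rho_0x}dx)$.

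(ii) For each $x$, $B_\lambda(x)$ is the Laplace transform of a positive measure $\tau_x$ of mass at most $1$.

(iii) For $x\in[0,L]$ and $f\in L^2$, the function $\lambda\mapsto R_\lambda f(x)$ has norm at most $CZ_1(x)^{1/2}\|f\|_2$ in $H^2_{1/2}$. The constant $C$ does not depend on $L$.

(iv) System (3.1) has a unique solution. For large $\omega$, the traces $\hat P(x,\cdot)$ are bounded in $H^2_\omega$ uniformly in $x$. If $q=0$, then $P(x,t)=e^{tA_0}P_0(x)+(\tau_x*u)(t)$.

*Proof.* (i) For $z>x$ it is clear that $G_\lambda\ge0$. For $z\le x$, (2.6) gives
$$Z_\lambda(L)G_\lambda(x,z)=\mathcal RZ_\lambda(L-z,x)-\mathcal RZ_\lambda(x-z,L).$$
This is nonnegative, because $Z_\lambda$ is positive and increasing and $L+(x-r)_+\ge x+(L-r)_+$. Also $\lambda\int_0^LG_\lambda(x,z)\,dz=1-B_\lambda(x)\le1$.

Let $\rho=\Phi(\lambda)$. By Lemma 2.2(ii),
$$0\le G_\lambda(x,z)\le G_\lambda^\infty(x,z):=\frac{Z_\lambda(x)e^{-\rho z}}{\ell(\rho)}-W_\lambda(x-z),\tag{4.1}$$
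and $G_\lambda\to G^\infty_\lambda$ as $L\to\infty$. For large $\sigma$,
$$\int_0^\infty e^{-\sigma x}G^\infty_\lambda(x,z)\,dx=\frac{e^{-\sigma z}-\ell(\sigma)e^{-\rho z}/\ell(\rho)}{\lambda-\psi(\sigma)}.$$
The right side is analytic at every real $\sigma>\rho_0$, so by (P2) the identity holds for all such $\sigma$. Letting $\sigma\downarrow\rho_0$ gives $\lambda\int_0^Le^{-\rho_0x}G_\lambda(x,z)\,dx\le e^{-\rho_0z}$.

By Schur's test, $\lambda R_\lambda$ is a positive contraction in both spaces. The Hille–Yosida theorem gives (i), density of the domain being automatic in a Hilbert space.

(ii) Differentiating $(A-\lambda)B_\lambda=0$ and $B_\lambda(L)=1$ gives $\partial_\lambda^nB_\lambda=(-1)^nn!\,R_\lambda^nB_\lambda$. Thus $B_\lambda(x)$ is completely monotone and at most $1$, and Bernstein's theorem applies.

(iii) Let $f$ be in the domain of $A_0$, so that $e^{tA_0}f$ is continuous in $(x,t)$. By (i), $|e^{tA_0}f|^2\le e^{tA_0}|f|^2$. With (4.1), this gives
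$$\int_0^\infty e^{-t}|e^{tA_0}f(x)|^2\,dt\le R_1|f|^2(x)\le\frac{Z_1(x)}{\ell(\Phi(1))}\|f\|_2^2$$
for almost every $x$. Fatou's lemma extends the bound to every $x$. Plancherel's theorem and density complete the proof.

(iv) The equation is equivalent to $\hat P=R_\lambda(P_0+q\hat P)+B_\lambda\hat u$. For large $\operatorname{Re}\lambda$ we have $\|R_\lambda q\|\le1/2$, so there is a unique solution, and it lies in the $L^2$-valued Hardy space. The traces are controlled by (ii) and (iii). ∎

## 5. Volterra Integral Transformation

A *Volterra kernel* is a measurable family of measures $X(x,dz)$ on $[0,x]$, $0\le x\le L$, with uniformly bounded total variation. It acts by $Xf(x)=\int X(x,dz)f(z)$. For such a kernel, define another one by
$$(\mathcal GX)f(x)=\int_0^xd\xi\int_{[0,\xi]}X(\xi,db)\,\mathcal Rf(x-\xi,b).\tag{5.1}$$
The map $\mathcal G$ preserves positivity, and $|\mathcal GX|\le\mathcal G|X|$.

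**Theorem 5.1.** Let $p$ be a real Borel function with $|p|\le\bar p$, where $\bar p>0$. There is a unique bounded operator $\mathcal V$ on $L^2(0,L)$ that maps $\mathcal D$ into $\mathcal D$ and satisfies
$$A\mathcal Vf=\mathcal V(A+p)f,\qquad(\mathcal Vf)(0)=f(0)\qquad(f\in\mathcal D).\tag{5.2}$$
It is invertible, and its inverse $\mathcal S$ also preserves $\mathcal D$. Both are Volterra kernels, given by
$$\mathcal V=\sum_{n\ge0}\mathcal V_n,\quad\mathcal S=\sum_{n\ge0}\mathcal S_n,\qquad\mathcal V_0=\mathcal S_0=I,\quad\mathcal V_{n+1}=\mathcal G(\mathcal V_np),\quad\mathcal S_{n+1}=-\mathcal G(p\mathcal S_n).$$
Their norms are at most $Z_{\bar p}(L)\le e^{L\Phi(\bar p)}$ in $L^\infty$, and at most $e^{2L\Phi(\bar p)+1}$ in $L^2$. Finally, for a Volterra kernel $K$,
$$\mathcal Vf(x)=\exp\Big(\frac1d\int_0^xp\Big)\Big(f(x)-\int_{[0,x)}K(x,dz)f(z)\Big).\tag{5.3}$$

*Proof.* **Step 1: the commutator equation.** Let $f=f(0)+W*g$ with $g$ bounded. Inserting (2.5) in (5.1) and using Fubini's theorem, we get
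$$(\mathcal GX)f=W*\big(Xf+(\mathcal GX)g\big).\tag{5.4}$$
So $Y=\mathcal GX$ solves $AY-YA=X$, with $(Yf)(0)=0$.

**Step 2: convergence.** Put $N=\mathcal GI$. By (2.6), $(\mathcal GX)Z_\lambda=W_\lambda*(XZ_\lambda)$. Hence
$$(\mathcal G^nI)Z_\lambda=W_\lambda^{*n}*Z_\lambda=\frac1{n!}\partial_\lambda^nZ_\lambda=\frac1{n!}N^nZ_\lambda.$$
By Lemma 2.2(iv), $\mathcal G^nI=N^n/n!$ as kernels. Induction then gives
$$|\mathcal V_n|,\ |\mathcal S_n|\le\frac{\bar p^{\,n}N^n}{n!}.$$
Since $e^{\bar pN}1=Z_{\bar p}$, both series converge uniformly in total variation, with the stated $L^\infty$ bound.

For the $L^2$ bound, write
$$Nf(x)=\int_0^xdb\int_{s\le x-b}f\big(x-s-\min(r,b)\big)\,U(ds,dr).$$
Thus $Nf\le\nu*f$ for $f\ge0$, where $\nu$ is the image of $1_{[0,L]}(b)\,db\,U(ds,dr)$ under $s+\min(r,b)$. At $\rho=\Phi(\bar p)$,
$$\hat\nu(\rho)\le L\hat U(\rho,\rho)+\frac{\hat U(\rho,0)}\rho=\frac L{\psi'(\rho)}+\frac1{\psi(\rho)}\le\frac{L\rho+1}{\bar p}.$$
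By Young's inequality, $\|\bar pN\|\le L\rho+1$ in the norm $\|e^{-\rho x}f\|_2$. Returning to the unweighted norm costs a factor $e^{L\rho}$.

**Step 3: intertwining and inversion.** We have $\mathcal V=I+\mathcal G(\mathcal Vp)$ and $\mathcal S=I-\mathcal G(p\mathcal S)$. By (5.4),
$$\mathcal Vf=f(0)+W*\mathcal V(A+p)f,\qquad\mathcal Sf=f(0)+W*(\mathcal SAf-p\mathcal Sf)$$
when $Af$ is bounded, and then for all $f\in\mathcal D$ by approximation. This proves (5.2), together with $(A+p)\mathcal S=\mathcal SA$.

Let $\mathcal V'$ be any bounded operator satisfying (5.2). Then $f=\mathcal V'\mathcal SZ_\lambda$ solves $Af=\lambda f$ with $f(0)=1$, so $f=Z_\lambda$. By Lemma 2.2(iv), $\mathcal V'\mathcal S=I$.

Apply this with $\mathcal V'=\mathcal V$ to the coefficients $tp$, $0\le t\le1$. The operators $\sum t^n\mathcal S_n$ are then uniformly bounded below. They depend continuously on $t$ in norm and equal $I$ at $t=0$. By the method of continuity, $\mathcal S$ is onto. Hence $\mathcal V'=\mathcal S^{-1}=\mathcal V$.

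**Step 4: the diagonal.** In (5.1), for $\xi>0$, the argument of $f$ equals $x$ only if $s=r=0$ and $b=\xi$. Thus $(\mathcal GX)(x,\{x\})=d^{-1}\int_0^xX(\xi,\{\xi\})\,d\xi$. Summing the series gives (5.3). ∎

**Remark 5.2.** For the Caputo flux, $Z_\lambda(x)=\sum_n\lambda^nx^{n(1+\alpha)}/\Gamma(n(1+\alpha)+1)$. Hence $\partial_\lambda Z_\lambda=\frac x{1+\alpha}\mathcal J^\alpha Z_\lambda$, and for constant $p$,
$$\mathcal V=\exp\Big(\frac{p\,x}{1+\alpha}\,\mathcal J^\alpha\Big).$$
If $p>0$, then
$$-K(x,z)\ge\frac{p\,x\,(x-z)^{\alpha-1}}{(1+\alpha)\Gamma(\alpha)}.$$
So the kernel is unbounded for every $\alpha<1$, and is not square integrable for $\alpha\le1/2$. By uniqueness, no twice continuously differentiable kernel, as sought in [9], can produce this damping.

## 6. Rapid Stabilization and Its Cost

**Theorem 6.1.** Let $\gamma>0$, and let $K$ be given by Theorem 5.1 with $p=q+\gamma$. Under the feedback
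$$u(t)=\int_{[0,L)}K(L,dz)\,P(z,t),\tag{6.1}$$
system (3.1) generates a strongly continuous semigroup on $L^2$. For $j=2$ and $j=\infty$,
$$\|P(t)\|_j\le e^{2+L\rho_0/2}\,e^{4L\Phi(\gamma+\|q\|_\infty)}\,e^{-\gamma t}\|P_0\|_j.$$

*Proof.* By (5.3), the feedback condition is $(\mathcal VP)(L)=0$. By (5.2), the closed-loop operator is therefore $\mathcal S(A_0-\gamma)\mathcal V$. The estimate follows from Theorems 4.1(i) and 5.1. By Theorem 4.1(iii), the control (6.1) is admissible in the sense of Definition 3.1. ∎

Let $M(\gamma)$ be the infimum of the constants $M\ge1$ with the following property: every $P_0\in L^2$ admits some control, of feedback type or not, for which $\|P(t)\|_2\le Me^{-\gamma t}\|P_0\|_2$ for almost every $t$.

**Theorem 6.2.** There are an absolute constant $\theta>0$ and a constant $C$ depending on the plant such that
$$\theta L\Phi(\gamma)-C\le\log M(\gamma)\le4L\Phi(\gamma)+C\qquad(\gamma\ge1).$$

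*Proof.* The upper bound follows from Theorem 6.1 and the concavity of $\Phi$.

For the lower bound, use Theorem 5.1 with $p=q$. Take $P_0=\mathcal S1$ and put $w=\mathcal VP$. Whatever the control, $A\hat w=\lambda\hat w-1$. By (3.2), for large $\lambda$,
$$\lambda\hat w(\cdot,\lambda)-1\ \text{ is a scalar multiple of }Z_\lambda.\tag{6.2}$$

Suppose that the decay estimate holds with the constant $M$. Then $\hat w$ is analytic for $\operatorname{Re}\lambda>-\gamma$, and $\|\hat w\|_2\le CM/(\operatorname{Re}\lambda+\gamma)$. Put $I_1=(0,L/3)$, $I_2=(2L/3,L)$ and $f_i(\lambda)=\int_{I_i}(\lambda\hat w-1)\,dx$. On the disc $|\lambda-\gamma|<3\gamma/2$ we have $|f_i|\le CM$.

By (6.2) and analytic continuation, $f_1\int_{I_2}Z_\lambda=f_2\int_{I_1}Z_\lambda$. For real $\lambda\ge\gamma$ and $\rho=\Phi(\lambda)$, Lemma 2.2(ii) and (2.3) give
$$\frac{Z_\lambda(L/3)}{Z_\lambda(2L/3)}\le\frac{\psi'(\rho)}{\ell(\rho)}e^{-L\rho/3}\le Ce^{-L\Phi(\gamma)/3}.$$
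So $|f_1|\le CMe^{-L\Phi(\gamma)/3}$ on the slit $[\gamma,5\gamma/2)$. In the slit disc, the harmonic measure of the slit seen from $0$ is a positive number $3\theta$ independent of $\gamma$. The two-constants theorem yields $L/3=|f_1(0)|\le CMe^{-\theta L\Phi(\gamma)}$. ∎

## 7. Minimal Time for Null Controllability

Null controls are often obtained by applying feedbacks with increasing rates, as in [3]. That argument needs $\int^\infty\Phi(\gamma)\gamma^{-2}d\gamma<\infty$, which fails for the logarithmic flux. We proceed differently. We start from the free solution on the half-line and correct its value at $x=0$ so that its Laplace transform becomes entire.

**Theorem 7.1.** Under Assumption (H) and for every bounded $q$, system (3.1) is null controllable in every time $T>L/d$, with $\|u\|_2\le C_T\|P_0\|_2$. It is not null controllable in any time $T<L/d$. In particular, it is null controllable in arbitrarily small time if and only if $\kappa>0$ or $k(0+)=\infty$.

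*Proof.* Throughout, $\mathcal V$ and $\mathcal S$ correspond to $p=q$.

**Step 1: times below $L/d$.** Let $d<\infty$ and $P_0=\mathcal S1$. Taking $b=0$ in (2.6) gives $W_\lambda\ge Z_\lambda/d$ for $\lambda>0$, so $Z_\lambda'\ge\lambda Z_\lambda/d$. For any control and any $\delta\in(0,L)$, (6.2) then implies
$$\Big|\int_0^\delta\Big(\hat w-\frac1\lambda\Big)dx\Big|\le e^{-\lambda(L-\delta)/d}\Big|\int_{L-\delta}^L\Big(\hat w-\frac1\lambda\Big)dx\Big|\le Ce^{-\lambda(L-\delta)/d}$$
for large $\lambda$. By (P1), $\int_0^\delta w(x,t)\,dx=\delta$ for almost every $t<(L-\delta)/d$. Since $\delta$ is arbitrary, $P$ cannot vanish from a time $T<L/d$ onward.

**Step 2: the image of a half-plane.** Now let $T>L/d$, and fix $\varepsilon>0$ with $L/d+5\varepsilon\le T$. Choose $c>\rho_0$ so large that
$$L\Big(\frac1{\psi'(c)}-\frac1d\Big)+\frac1{(c-\rho_0)\psi'(c)}\le\varepsilon.$$
By (2.4), $\psi$ is injective on $\{\operatorname{Re}\rho>\rho_0\}$; we denote its inverse again by $\Phi$. It maps $\{\operatorname{Re}\rho>c\}$ onto a domain $\Omega$ whose boundary is the simple analytic curve $\Sigma=\psi(c+i\mathbb R)$. By (2.1),
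$$\psi(c)-\operatorname{Re}\psi(c+i\xi)=\kappa\xi^2+\int(1-\cos\xi z)e^{-cz}\,\Pi(dz)\ge0.\tag{7.1}$$
Put $\omega=\psi(c)+1$. The half-plane $\{\operatorname{Re}\lambda>\omega-1\}$ meets $\Omega$ and avoids $\Sigma$, so it lies in $\Omega$.

Set $\delta(\xi)=\omega-\operatorname{Re}\psi(c+i\xi)\ge1$. We have $z|1-e^{-i\xi z}|\le1-\cos\xi z+z^2/2$ and $2|\xi|\le\xi^2+1$. Differentiating (2.1) and using (7.1), we obtain
$$|\psi'(c+i\xi)|\le\psi'(c)+\tfrac12\psi''(c)+\delta(\xi).\tag{7.2}$$

By (2.3), (2.4) and the choice of $c$, the function
$$g(\lambda)=L\Phi(\lambda)+\log\ell(\Phi(\lambda))-L\lambda/d$$
satisfies $|g(\lambda)-g(\lambda')|\le\varepsilon|\lambda-\lambda'|$ for all $\lambda,\lambda'\in\overline\Omega$.

**Step 3: a multiplier.** Let $m$ be the entire function that Lemma A.1 associates with $g$, and put $E(\lambda)=m(\lambda)e^{-(2\varepsilon+L/d)\lambda}$. The upper bound in that lemma gives
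$$|E(\lambda)|\le Ce^{T|\lambda|}\qquad(\lambda\in\mathbb C).\tag{7.3}$$
For $\operatorname{Re}\lambda\ge\omega$ it gives $|E(\lambda)|\le Ce^{-L\operatorname{Re}\Phi(\lambda)}/|\ell(\Phi(\lambda))|$. Together with Lemma 2.2(i), this yields
$$|E(\lambda)Z_\lambda(x)|\le C\qquad(\operatorname{Re}\lambda\ge\omega,\ 0\le x\le L).\tag{7.4}$$

The point $\mu=\psi(c+i\xi)$ is at distance $2\delta(\xi)$ from its reflection $\mu^*$ in the line $\operatorname{Re}\lambda=\omega$. Thus $\operatorname{Re}g(\mu^*)\le\operatorname{Re}g(\mu)+2\varepsilon\delta(\xi)$. The lower bound in Lemma A.1 then gives
$$|\ell(c+i\xi)\,E(\psi(c+i\xi))|\ge C^{-1}e^{2\varepsilon\delta(\xi)}.\tag{7.5}$$

**Step 4: an entire boundary value.** Let $w_0=\mathcal VP_0$, extended by zero, and put
$$Y(\lambda)=\frac{\hat w_0(\Phi(\lambda))}{\ell(\Phi(\lambda))}.$$
This function is analytic near $\overline\Omega$ and bounded on $\overline\Omega$ by $C\|w_0\|_2$. For $\lambda\notin\Sigma$, define
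$$F(\lambda)=\frac1{2\pi i}\int_\Sigma\frac{Y(\mu)}{E(\mu)}\frac{d\mu}{\lambda-\mu}=\frac1{2\pi}\int_{\mathbb R}\frac{a(\xi)\,d\xi}{\lambda-\psi(c+i\xi)},\qquad a(\xi)=\frac{\psi'\,\hat w_0}{\ell\cdot(E\circ\psi)}(c+i\xi).$$
By (7.2), (7.5) and Plancherel's theorem, $\|a\|_2\le C\|w_0\|_2$.

By (2.4), the image of $d\xi$ on $\Sigma$ gives mass at most $2r/\psi'(c)$ to each disc of radius $r$. This has two consequences.

First, $\int(1+|\lambda_0-\psi(c+i\xi)|)^{-2}d\xi\le C$ uniformly in $\lambda_0$. So the integral defining $F$ converges absolutely, and
$$\iint_{|\lambda-\lambda_0|<1}|F|\le C\int\frac{|a(\xi)|\,d\xi}{1+|\lambda_0-\psi(c+i\xi)|}\le C\|a\|_2.\tag{7.6}$$

Second, $\|F\|_{H^2_\omega}\le C\|a\|_2$. Indeed, pair $F$ with a compactly supported $L^2$ function on a line $\operatorname{Re}\lambda=\omega'\ge\omega$. The result is the integral of $a$ against the values on $\Sigma$ of the Cauchy transform of that function. This transform belongs to the Hardy space of $\{\operatorname{Re}\lambda<\omega'\}$, and (P3) applies uniformly in $\omega'$.

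By Plemelj's formula, the boundary value of $F$ from $\Omega$ exceeds its boundary value from the other side by $Y/E$. Hence
$$Y_1=1_\Omega Y-EF$$
extends to an entire function. By (7.3), (7.6) and the mean value property,
$$|Y_1(\lambda)|\le C\|w_0\|_2\,e^{T|\lambda|}.\tag{7.7}$$

**Step 5: the controlled trajectory.** Define
$$\hat w(x,\lambda)=Y_1(\lambda)Z_\lambda(x)-(W_\lambda*w_0)(x).$$
It is entire of exponential type in $\lambda$, and $\lambda\hat w-w_0=A\hat w$ by (3.2). For $\operatorname{Re}\lambda>\omega$,
$$\hat w(x,\lambda)=\big[Y(\lambda)Z_\lambda(x)-(W_\lambda*w_0)(x)\big]-F(\lambda)E(\lambda)Z_\lambda(x).$$
By (7.4), the last term has norm at most $C\|w_0\|_2$ in $H^2_\omega$.

For real $\lambda$, the bracket equals $\int G^\infty_\lambda(x,z)w_0(z)\,dz$. This is the limit, as $L'\to\infty$, of $R_\lambda w_0(x)$ computed on the interval $(0,L')$. By Theorem 4.1(iii) and weak compactness, the bracket also has norm at most $C\|w_0\|_2$ in $H^2_\omega$. Both bounds are uniform in $x\in[0,L]$.

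By the Paley–Wiener theorem, $\hat w(x,\cdot)$ is the transform of an $L^2$ function $w(x,\cdot)$ with compact support in $[0,\infty)$. By (7.7) and Lemma 2.2(iii), $|\hat w(x,-t)|\le C(1+t)^{3/2}e^{Tt}$. Applying (P1) to the reflected function shows that the support lies in $[0,T]$. Therefore $\sup_x\|w(x,\cdot)\|_2\le C\|w_0\|_2$.

Finally, put $P=\mathcal Sw$ and $u(t)=\int\mathcal S(L,dz)w(z,t)$. By Theorem 5.1, $P$ is the solution of (3.1) with control $u$. Both vanish for $t>T$, and $\|u\|_2\le C\|P_0\|_2$. If $P_0$ is real, we may take real parts. ∎

## 8. Boundary Observer and Observer-Based Stabilization

In this section the flux is the Caputo flux with $0<\alpha<1$, and $\beta=1+\alpha$. Then $W=\mathcal J^\alpha1$ and $W_\lambda=\mathcal J^\alpha Z_\lambda$. We fix $\gamma>0$ and use Theorem 5.1 with $p=q+\gamma$.

### 8.1. Observer gain selection

**Lemma 8.1.** The measures $K(x,\cdot)$ have densities in $L^1$. Moreover, there is a finite measure $h$ on $[0,L]$ such that
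$$(\mathcal Sf)(L)=f(L)-(h*\mathcal J^\alpha f)(L)\qquad(f\in C[0,L]).$$

*Proof.* Let $\lambda=\rho^\beta$ with $\rho>0$. Invert $\hat Z_\lambda$ and $\hat W_\lambda$ along a Hankel contour. The only pole is $\sigma=\rho$, and we obtain
$$Z_\lambda(x)=\frac{e^{\rho x}}\beta+\int_0^\infty e^{-\rho xr}\eta(r)\,dr,\qquad\rho^\alpha W_\lambda(x)=\frac{e^{\rho x}}\beta-\int_0^\infty e^{-\rho xr}r\,\eta(r)\,dr,$$
where
$$\eta(r)=\frac{\sin\pi\alpha}\pi\,\frac{r^\alpha}{r^{2\beta}+2r^\beta\cos\pi\alpha+1}>0.$$
These formulas extend analytically to $\operatorname{Re}\rho>0$. Letting $x\downarrow0$ gives $\int\eta=1-1/\beta$ and $\int r\eta=1/\beta$.

It follows that $\rho^\alpha W_\lambda(a)Z_\lambda(b)=\int e^{\rho z}\vartheta_{a,b}(dz)$, for a measure $\vartheta_{a,b}$ on $(-\infty,a+b]$ of total variation at most $2/\beta$. Let $\pi_{a,b}$ be the restriction of $\beta\vartheta_{a,b}$ to $(0,a+b]$. The function
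$$W_\lambda(a)Z_\lambda(b)-\int W_\lambda\,d\pi_{a,b}$$
is entire in $\lambda$ of order at most $1/\beta<1$. In its product with $\rho^\alpha$ the growing exponentials cancel, so it is $O(|\lambda|^{-\alpha/\beta})$ on the imaginary axis. By the Phragmén–Lindelöf principle, it vanishes identically.

By (2.6) and Lemma 2.2(iv), we get $\mathcal Rf(a,b)=\int\mathcal J^\alpha f\,d\pi_{a,b}$. Insert this in $\mathcal V=I+\mathcal G(\mathcal Vp)$ to obtain the first claim. Inserting it in $\mathcal S=I-\mathcal G(p\mathcal S)$ gives the second, where $h$ is the image under $z\mapsto L-z$ of
$$\int_0^Lp(\xi)\int\mathcal S(\xi,db)\,\pi_{L-\xi,b}\;d\xi.$$
∎

Put $\mathcal Cf=f-h*\mathcal J^\alpha f$. This is the identity minus a Volterra convolution with an $L^1$ kernel, so it is invertible on $L^2$ and on $L^\infty$. The observer is
$$\begin{cases}v^o_t=Av^o-\gamma v^o+h\,y(t),\qquad v^o(L,t)=u(t),\qquad v^o(0)=v_0^o,\\ P^o=\mathcal S\mathcal C^{-1}v^o.\end{cases}\tag{8.1}$$
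An atom of $h$ at $0$ acts as a boundary flux. Precisely, (8.1) means
$$\hat v^o=R_{\lambda+\gamma}v_0^o+\hat y\int G_{\lambda+\gamma}(\cdot,z)\,h(dz)+B_{\lambda+\gamma}\hat u.\tag{8.2}$$
The argument of Theorem 4.1(ii) shows that $G_\lambda(x,z)$ is completely monotone in $\lambda$, and so at most $G_0(x,z)\le W(L)$. Thus $y$ and $u$ enter (8.2) through causal convolutions with measures of uniformly bounded variation.

**Theorem 8.2.** For the Caputo flux, every bounded $q$, every control $u$ and $j\in\{2,\infty\}$,
$$\|P^o(t)-P(t)\|_j\le C_\gamma e^{-\gamma t}\|P^o(0)-P_0\|_j.$$

*Proof.* Let $w=\mathcal VP$ and $v=\mathcal Cw$. By (5.2),
$$\hat w=\hat y+W*\big((\lambda+\gamma)\hat w-w_0\big).$$
The operator $\mathcal C$ commutes with convolutions, and $\mathcal C1=1-W*h$. Therefore
$$\hat v=\hat y+W*\big((\lambda+\gamma)\hat v-v_0-h\hat y\big).$$
By Lemma 8.1, $\hat v(L)=(\mathcal S\hat w)(L)=\hat u$. Hence $v$ satisfies (8.2) with the initial state $v_0$, and
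$$v^o-v=e^{-\gamma t}e^{tA_0}(v_0^o-v_0).$$
Theorem 4.1(i) completes the proof. ∎

### 8.2. The closed loop

**Theorem 8.3.** For the Caputo flux and every bounded $q$, let $P_0,P^o(0)\in L^\infty$. The system formed by (3.1), (8.1) and
$$u(t)=\int_0^LK(L,z)P^o(z,t)\,dz$$
has a unique solution, and
$$\|P(t)\|_\infty+\|P^o(t)\|_\infty+|u(t)|\le C_\gamma e^{-\gamma t}\big(\|P_0\|_\infty+\|P^o(0)\|_\infty\big).$$

*Proof.* By the previous proof, the error $P^o-P$ is determined by the initial data, independently of $u$. The control law is equivalent to
$$w(L,t)=\zeta(t):=\int_0^LK(L,z)(P^o-P)(z,t)\,dz,$$
and $e^{\gamma t}\zeta(t)$ is bounded by Theorem 8.2. The loop is therefore a cascade. By Theorem 4.1(iv), its unique solution is given by
$$e^{\gamma t}w(x,t)=e^{tA_0}w_0(x)+\big(\tau_x*(e^{\gamma\cdot}\zeta)\big)(t).$$
The right side is bounded by $\|w_0\|_\infty+\sup_te^{\gamma t}|\zeta(t)|$. Applying $\mathcal S$ gives the estimate. ∎

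## Conclusion

This paper showed that Volterra backstepping applies to every one-sided flux law satisfying (H), with any bounded reaction coefficient. One formula covers the heat equation, the transport equation and the space-fractional equations between them. The inverse symbol $\Phi$ determines the order of the cost of rapid stabilization, and the speed $d$ determines the minimal control time.

Three points are not settled here. The observer was constructed only for the Caputo flux. Null controllability at the critical time $T=L/d$ was not decided. The constants $\theta$ and $4$ in Theorem 6.2 do not match.

## Appendix A

**Lemma A.1.** Let $g$ be holomorphic near $\{\operatorname{Re}\lambda\ge\omega\}$, with $|g'|\le\varepsilon$ on this half-plane, where $\varepsilon>0$. Put
$$\lambda^*=\omega+|\operatorname{Re}\lambda-\omega|+i\operatorname{Im}\lambda,\qquad\varphi(\lambda)=2\varepsilon|\operatorname{Re}\lambda-\omega|-\operatorname{Re}g(\lambda^*).$$
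There is an entire function $m$ such that $\log|m|\le\varphi+C$ everywhere, and $\log|m|\ge\varphi-C$ when $|\operatorname{Re}\lambda-\omega|\ge1$.

*Proof.* The function $\varphi$ is continuous, and harmonic off the line $\operatorname{Re}\lambda=\omega$. Its Laplacian is $2\pi\mu$, where $\mu$ is carried by that line and has density $(2\varepsilon-\operatorname{Re}g')/\pi\in[\varepsilon/\pi,3\varepsilon/\pi]$.

Cut the line into consecutive intervals $I_n$ with $\mu(I_n)=1$. Their lengths lie in $[\pi/(3\varepsilon),\pi/\varepsilon]$. Let $\zeta_n$ be the barycenter of $\mu$ on $I_n$, and put
$$e_n(\lambda)=\log|\lambda-\zeta_n|-\int_{I_n}\log|\lambda-\zeta|\,\mu(d\zeta).$$
In Taylor's formula at $\zeta_n$ the linear term integrates to zero, so $|e_n(\lambda)|\le C\operatorname{dist}(\lambda,I_n)^{-2}$. When this distance is at most $1$, we have $e_n\le C$, because the density of $\mu$ is bounded.

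Hence $\sum e_n$ is bounded above everywhere, and is bounded at distance at least $1$ from the line. The Laplacian of $\varphi+\sum e_n$ is $2\pi\sum\delta_{\zeta_n}$. By Weierstrass' theorem and Weyl's lemma, this function equals $\log|m|$ for an entire function $m$. ∎
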